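# Sharp Iteration Bounds for the Exchange Method with Uniformly Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange method of Zhang, Wu, and López for convex semi-infinite programming adds any constraint violated by more than $\eta$ and drops constraints with zero multipliers. Under standard assumptions and a condition on the first iteration, it is known to terminate when the constraints are strictly convex. We determine how long this can take. For $n\ge2$ variables and constraints that are uniformly convex of order $q\ge 2$, with fixed constants, the worst case over convex objectives is $\Theta(\eta^{-1-qn/2})$ iterations. For strongly convex constraints this is $\Theta(\eta^{-(n+1)})$, whereas $O(\eta^{-(n+1)/2})$ iterations suffice without dropping. If a most violated constraint is always added, the exponent for strongly convex constraints lies between $n/2$ and $(n+1)/2$. For $n\ge4$ we also construct a single problem, with a smooth strictly convex objective and unit balls as constraints, that admits runs of length at least $\eta^{-(n-1)+o(1)}$.

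**Key words.** semi-infinite programming, exchange methods, constraint dropping, uniform convexity, lower bounds

**AMS subject classifications.** 90C34, 90C25, 90C60

## 1. Introduction

We study the semi-infinite programming problem

$$(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x,s)\le0\quad\forall s\in\Omega,$$

where $x\in\mathbb R^n$, $n\ge2$, the set $\Omega\subset\mathbb R^p$ is nonempty and compact, and $g$ is continuous. We write $f^*$ for the optimal value and $P(E)$ for the relaxation that uses only the indices in a finite set $E\subset\Omega$. The following conditions are in force throughout.

**Assumption A.**

(i) The objective $f$ is convex and of class $C^1$.

(ii) Each $g(\cdot,s)$ is convex and differentiable, and $\nabla_xg$ is jointly continuous.

(iii) Some point satisfies all constraints strictly.

(iv) A finite set $\Omega_0\subset\Omega$ is given such that $f$ has bounded sublevel sets on the feasible set of $P(\Omega_0)$.

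Exchange methods solve a sequence of problems $P(E)$, adding violated constraints and deleting others; see [7] for a survey. Convergence under deletion is usually derived from strict or strong convexity of the objective, as in Topkis [11], Blankenship and Falk [3], and Schmid and Poursanidis [10]. For a strongly convex objective, affine constraints, and a separation oracle of fixed relative accuracy, Oustry and Cerulli [9] showed that violation $\eta$ is reached in $O(1/\eta)$ iterations.

Zhang, Wu, and López [12] proposed a method that may add any constraint violated by more than $\eta$. Their Theorem 3.1 gives finite termination in two cases. In the first, $f$ is strictly convex. In the second, the *constraints* are strictly convex and an index outside $\Omega_0$ survives the first iteration. The proof is by compactness and gives no iteration count. For strongly convex $f$, their Proposition 2.3 readily gives $O(\eta^{-2})$ iterations. Since the two cases have parallel proofs, one might expect the same count for strongly convex constraints.

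We show that this is false, and we find the correct order. In the second case the number of iterations can be bounded in terms of the constraints and a ball containing the iterates, with no other dependence on $f$. For constraints that are uniformly convex of order $q$, the bound is $O(\eta^{-1-qn/2})$, and it is attained. For strongly convex constraints ($q=2$), with the dimension and the constants of section 2 fixed, our worst-case bounds are as follows.

| Adding rule | Dropping | Upper bound | Lower bound |
|---|---|---|---|
| any violation above $\eta$ | yes | $\eta^{-(n+1)}$ | $\eta^{-(n+1)}$ |
| largest violation | yes | $\eta^{-(n+1)/2}\log(1/\eta)$ | $\eta^{-n/2}$ |
| any violation above $\eta$ | no | $\eta^{-(n+1)/2}$ | not studied |

Thus the dropping rule at least squares the order of the worst-case iteration count, and exact separation recovers about half of the exponent. The sharp exponent is also attained, up to $o(1)$, by a problem that does not depend on $\eta$. We know of no earlier iteration bound, upper or lower, for the second case of [12, Theorem 3.1] with a general convex objective.

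Several tools are borrowed. Counting disjoint caps is classical in the approximation of convex bodies (cf. [5]). The last row of the table is a routine instance, included for comparison. We also use bases of maximal determinant as in [1] and the lifting of point sets to a paraboloid as in [6]. Layers of separated points appear in a lower bound for online optimization in [2]. The idea of fitting a smooth convex objective to prescribed points and normals comes from the planar counterexamples of Bolte and Pauwels [4]; we prove the version needed here in every dimension.

Section 2 describes the algorithm. Section 3 proves the upper bounds, section 4 constructs the examples, and section 5 contains some final remarks.

## 2. Algorithm description

The method of [12], with tolerance $\eta>0$, is the following.

**Algorithm 2.1.**

*Step 0.* Take a finite set $E_0$ with $\Omega_0\subset E_0\subset\Omega$ and a solution $x^0$ of $P(E_0)$. Put $k=0$.

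*Step 1.* Select $s^{k+1}\in\Omega$ with $g(x^k,s^{k+1})>\eta$. Stop if there is none.

*Step 2.* Compute a solution $x^{k+1}$ of $P(E_k\cup\{s^{k+1}\})$ and Karush–Kuhn–Tucker (KKT) multipliers $\nu_{k+1}(s)$.

*Step 3.* Let $E_{k+1}$ consist of $\Omega_0$ and the indices with $\nu_{k+1}(s)>0$. Increase $k$ by one and return to Step 1.

A *run of length $N$* is a sequence $x^0,\dots,x^N$ produced in this way, whether or not the algorithm stops at $x^N$. It is *regular* if $E_1\setminus\Omega_0\neq\emptyset$, which is the condition imposed in [12, Theorem 3.1(ii)]. It is *greedy* if each $s^{k+1}$ maximizes $g(x^k,\cdot)$.

All iterates are feasible for $P(\Omega_0)$ and satisfy $f(x)\le f^*$. Let $X$ be a closed ball of radius $R$ containing all such points. If $P(\Omega_0)$ has a bounded feasible set, $X$ can be chosen independently of $f$. Let $L>0$ bound the Euclidean norm $\|\nabla_xg\|$ on $X\times\Omega$. For $0<r\le2R$ put

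$$\omega(r)=\min\{g(y,s)-g(x,s)-\nabla_xg(x,s)^T(y-x)\mid x,y\in X,\ \|y-x\|\ge r,\ s\in\Omega\}.$$

This function is nondecreasing. By compactness, it is positive when every $g(\cdot,s)$ is strictly convex. The constraints are *uniformly convex of order $q\ge2$*, or *$q$-convex*, with constant $\mu>0$ if $\omega(r)\ge\mu r^q$.

**Proposition 2.1.** *Let $d_k=x^{k+1}-x^k$.*

(a) *In every run, $\|d_k\|\ge g(x^k,s^{k+1})/L>\eta/L$.*

(b) *In a regular run, for each $1\le k<N$ there is a convex combination $\hat g_k$ of constraints such that $\hat g_k(x^k)=0$ and $p_k=-\nabla\hat g_k(x^k)$ satisfies*

$$0<\|p_k\|\le L,\qquad p_k^T(x^j-x^k)\le0\quad(j\le k),\qquad p_k^Td_k\ge\omega(\|d_k\|).\tag{2.1}$$

*Proof.* Part (a) follows from $g(x^{k+1},s^{k+1})\le0$.

By the KKT conditions $x^k$ solves $P(E_k)$, so $f(x^k)$ is nondecreasing. Suppose that $\nabla f(x^1)=0$. Then the convex function $\sum_s\nu_1(s)g(\cdot,s)$ has zero value and gradient at $x^1$, so it is nonnegative. But some multiplier is positive by regularity, which contradicts A(iii).

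Hence $f(x^k)\ge f(x^1)>\inf f$ and $\nabla f(x^k)\ne0$ for $k\ge1$. We may therefore set
$$\hat g_k=\sum_s\nu_k(s)g(\cdot,s)\Big/\sum_s\nu_k(s).$$
Then $p_k$ is a positive multiple of $\nabla f(x^k)$, and the middle inequality in (2.1) follows from $f(x^j)\le f(x^k)$. Finally, $x^{k+1}$ is feasible for $P(E_k)$, so $0\ge\hat g_k(x^{k+1})\ge-p_k^Td_k+\omega(\|d_k\|)$. ∎

## 3. Complexity analysis

We measure progress by volume instead of by objective value. Constants $C_n,c_n>0$ depend only on $n$.

**Lemma 3.1.** *Let $x_i,y_i$, $1\le i\le N$, lie in a ball of radius $R$, let $u_i$ be unit vectors, and let $\delta>0$, $\ell\ge0$. Suppose that $u_i^T(y_i-x_i)\ge\delta$, that $\|y_i-x_i\|\ge\ell$, and that $u_i^T(x-x_i)\le0$ for $x\in\{x_j,y_j\}$, $j<i$. Then*

$$N\le C_n\Big(\frac R\delta\Big)^{n/2}\frac{R}{\max\{\ell,\sqrt{R\delta}\}}.$$

*Proof.* We may assume $N\ge1$, so $\delta\le2R$. Define

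$$D_i=\{b\mid\|b\|\le R,\ u_i^Tb>R-\delta/2\},\qquad S_i=[\tfrac12(x_i+y_i),\,y_i]+D_i.$$

The function $u_i^T(x-x_i)$ exceeds $R$ on $S_i$ and is at most $R$ on $S_j$ for $j<i$. The sets $S_i$ are thus disjoint, and they lie in a ball of radius $2R$.

The cap $D_i$ has base radius $\rho$ with $R\delta/2\le\rho^2\le R\delta$. Its diameter is $2\rho$ and its volume is at least $c_n\delta\rho^{n-1}$. A line parallel to $y_i-x_i$ that meets $D_i$ does so in a segment of length at most $2\rho$, and it meets $S_i$ in a segment longer by at least $\ell/2$. Hence

$$\operatorname{vol}S_i\ge\Big(1+\frac{\ell}{4\rho}\Big)\operatorname{vol}D_i\ge c_n\delta\rho^{n-2}(\rho+\ell/4).$$

Summing over $i$ gives the result. ∎

**Theorem 3.1.** *Let every $g(\cdot,s)$ be strictly convex, and let $\eta<2RL$. Every regular run has length*

$$N\le1+C_n\,\frac{RL}{\eta}\Big(\frac{RL}{\omega(\eta/L)}\Big)^{n/2}.$$

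*In particular, $N=O(\eta^{-1-qn/2})$ for $q$-convex constraints.*

*Proof.* By Proposition 2.1, Lemma 3.1 applies to the pairs $(x^k,x^{k+1})$, $1\le k<N$, with $u_k=p_k/\|p_k\|$, $\ell=\eta/L$, and $\delta=\omega(\eta/L)/L$. ∎

**Theorem 3.2.** *Let the constraints be $q$-convex with constant $\mu$, and let $\eta\le1/2$. Every regular greedy run has length*

$$N\le C\eta^{-(q-1)(n/2+1/q)}\log(1/\eta),$$

*where $C$ depends only on $n,q,\mu,L,R$.*

*Proof.* Fix $v\ge\eta$, and let $I$ be the set of $k$ with $1\le k<N$ and $v<\max_sg(x^k,s)\le2v$. Assume $I\ne\emptyset$ and put $\ell=v/L$. Proposition 2.1(a) gives $\|d_k\|>\ell$ for $k\in I$, so $v<2RL$. By (2.1), the point $y^k=x^k+\ell d_k/\|d_k\|$ satisfies $p_k^T(y^k-x^k)\ge\mu\ell^q$.

For $j\le k$ in $I$ we have

$$2v\ge\hat g_k(x^j)\ge p_k^T(x^k-x^j)+\mu\|x^k-x^j\|^q,$$

and both terms on the right are nonnegative. Translate so that $x^{\min I}=0$, and let
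$$V_k=\{x^j\mid j\in I,\ j\le k\}\cup\{\ell e_1,\dots,\ell e_n\}.$$
Then, for $k\in I$ and $b\in V_k$,

$$|p_k^Tb|\le2v,\qquad\|b\|\le D:=\max\{\ell,(2v/\mu)^{1/q}\}\le Cv^{1/q}.\tag{3.1}$$

Let $\Delta_k$ be the largest absolute determinant of $n$ vectors in $V_k$. It is nondecreasing in $k$ and lies in $[\ell^n,D^n]$. We can therefore split $I$ into at most $1+n\log_2(D/\ell)\le C\log(1/\eta)$ groups, on each of which $\Delta_k$ varies by a factor of at most two.

Fix a group, and let the matrix $B$ attain $\Delta_k$ at its first index. By Cramer's rule, $\|B^{-1}b\|_\infty\le2$ for every $k$ in the group and every $b\in V_k$. Hence $B^{-1}x^k$ and $B^{-1}y^k$ have norm at most $4n$. By (3.1), they are at least $\ell/(\sqrt nD)$ apart, and $\|B^Tp_k\|\le2\sqrt n\,v$.

Apply Lemma 3.1 to these pairs, with normals along $B^Tp_k$ and $\delta=\mu\ell^q/(2\sqrt n\,v)$. Its last hypothesis holds by (2.1), since $y^j\in[x^j,x^{j+1}]$. The group thus has at most

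$$C(v/\ell^q)^{n/2}D/\ell\le Cv^{-(q-1)(n/2+1/q)}$$

elements. Sum over the groups and over $v=2^i\eta$, $i\ge0$. ∎

**Proposition 3.1.** *If Step 3 is changed so that no index is dropped, every run has length at most $C_n(RL/\eta)^{(n+1)/2}$.*

*Proof.* For $k<j\le N$ we now have $g(x^j,s^{k+1})\le0$. By convexity, the unit vector $u_k$ along $\nabla_xg(x^k,s^{k+1})$ is defined and satisfies $u_k^T(x^k-x^j)>\eta/L$. Let $\tilde x^k$ maximize $u_k^Tx$ over $x^{k+1},\dots,x^N$. Apply Lemma 3.1 to the pairs $(\tilde x^k,x^k)$ in order of decreasing $k$, with $\delta=\eta/L$ and $\ell=0$. ∎

## 4. Worst-case examples

Fix $q\ge2$. Let $\mathcal C_q$ be the class of problems that satisfy Assumption A and the following conditions:

- $\Omega=[0,1]$, $\Omega_0=\{0\}$, and $g(x,0)=\|x\|^q-2^q$, so that we can take $X=\{x\mid\|x\|\le2\}$;
- the constraints are $q$-convex with $\mu=30^{-q}$, and $L=q2^q$ is a valid gradient bound;
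- $g(e_n,s)\le-1/2$ for all $s$.

The upper bounds of section 3 are uniform over this class. We use the fact that $\|\cdot\|^q$ is $q$-convex on $\mathbb R^n$ with constant $2^{2-q}$ [8, Lemma 4]. In this section $C,c>0$ and all implied constants depend only on $n$ and $q$.

### 4.1. Prescribing the iterates

A *track of length $N$ and level $\tau>0$* consists of points $x_0,\dots,x_N$, vectors $u_1,\dots,u_N$, and convex $C^1$ functions $g_1,\dots,g_N$ such that, for $1\le k\le N$,

(T1) $u_k^Tx_j<u_k^Tx_k$ for $0\le j<k$;

(T2) $g_k(x_k)=0$ and $\nabla g_k(x_k)=-u_k$;

(T3) $g_k(x_{k-1})>\tau$, and $g_k(x_{k+1})<0$ if $k<N$.

**Lemma 4.1.** *Suppose that the functions of a track of level $\tau$ are among the constraints of* (P), *and that the constraints in $\Omega_0$ are negative at all its points. Let $f$ be strictly convex, with $\nabla f(x_0)=0$ and $\nabla f(x_k)$ a positive multiple of $u_k$ for $k\ge1$. Then $x_0,\dots,x_N$ is a regular run for $E_0=\Omega_0$ and every $\eta\le\tau$.*

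*Proof.* Clearly $x^0=x_0$. Suppose that $x^{k-1}=x_{k-1}$ and that the only retained constraint outside $\Omega_0$ is $g_{k-1}$ (none if $k=1$). By (T3), Step 1 may select $g_k$. By (T2) and (T3), $x_k$ is a KKT point of the new subproblem, hence its unique solution. Only $g_k$ is active there, and its multiplier is positive. So Step 3 retains exactly $\Omega_0$ and $g_k$. ∎

The next lemma supplies the objective. Its points are listed in reverse order of time.

**Lemma 4.2.** *Let $(x_i,u_i)_{i\ge1}$ be a finite sequence, or an infinite one with $x_i\to0$. Suppose that $u_i^Tx_i>0$ and that $u_i^Tx_i>u_i^Tx_j$ for $j>i$. Then there is a strictly convex $f\in C^\infty(\mathbb R^n)$ such that $\nabla f(0)=0$ and each $\nabla f(x_i)$ is a positive multiple of $u_i$.*

*Proof.* A finite sequence can be continued by the pairs $(2^{-j}\theta e_1,e_1)$ with $\theta>0$ small, so we treat the infinite case.

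Take $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi''>0$ on $(0,\infty)$. For a closed ball $B$ with center $b$ and radius $\rho$, put $\psi_B(x)=\varphi(\|x-b\|^2-\rho^2)$. This convex function vanishes on $B$, together with its gradient. Outside $B$ its Hessian is positive definite and its gradient is a positive multiple of $x-b$.

The set $K_i=\{0\}\cup\{x_j\mid j>i\}$ is compact and lies in the open half-space $u_i^T(x-x_i)<0$. For large $\lambda$, some closed ball $B_i$ centered at $x_i-\lambda u_i$ therefore contains $K_i$ but not $x_i$. Let $B_i'$ be the ball about $0$ of radius $\sup_{j\ge i}\|x_j\|$, and put $\psi_i=\psi_{B_i}+\psi_{B_i'}$. Then $\nabla\psi_i=0$ on $K_i$, and $\nabla\psi_i(x_i)$ is a positive multiple of $u_i$.

Choose $\beta_i\in C^\infty$, equal to one near $x_i$, with compact support disjoint from $B_i\cup\{x_1,\dots,x_{i-1}\}$. On this support $\nabla^2\psi_i\succeq m_iI$ for some $m_i>0$. Define

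$$f_i(x)=\psi_i(x)-\sum_{l<i}\beta_l(x)\,\nabla\psi_i(x_l)^T(x-x_l).\tag{4.1}$$

Its gradient vanishes at $0$ and at every $x_l$ with $l\neq i$, and it equals $\nabla\psi_i(x_i)$ at $x_i$.

Now choose $\alpha_1,\alpha_2,\ldots>0$ successively, so small that:

- all derivatives of $\alpha_if_i$ of orders $0,\dots,i$ are bounded by $2^{-i}$ for $\|x\|\le i$;
- for each $l<i$, the Hessian of $\alpha_i$ times the $l$th summand in (4.1) has norm at most $2^{-i}\alpha_lm_l$.

Then $f=\sum_i\alpha_if_i$ is $C^\infty$ and has the required gradients. Since $\sum_{i>l}2^{-i}\le1/2$, for every $J$ we have
$$\nabla^2\sum_{i\le J}\alpha_if_i\succeq\frac12\sum_{l\le J}\alpha_l\nabla^2\psi_l.$$
The radii of the balls $B_l'$ tend to zero. Hence $\nabla^2f(x)$ is positive definite for $x\ne0$, and $f$ is strictly convex. ∎

### 4.2. A lattice walk

To make the volume count tight, the iterates must sweep a whole surface before moving outward. They must also turn without stepping back over the point just cut off. The following walk does both.

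**Lemma 4.3.** *Let $m\ge1$, $S\ge2$, and $M\ge1$ be integers. Put $Q=SM^{m-1}$ and $H_k=9\lfloor k/Q\rfloor$. There are points $w_k=(y_k,z_k)\in\mathbb Z\times\mathbb Z^{m-1}$ and $c_k\in\mathbb R^m$, $k\ge0$, all in $[0,2S]\times[0,3M]^{m-1}$, such that, with*

$$\sigma_k(j)=H_j-H_k+\|w_k-c_k\|^2-\|w_j-c_k\|^2,$$

*the following hold:*

(a) *$\sigma_k(j)<0$ for $j<k$;*

(b) *$2\le\sigma_k(k+1)\le8$ and $\|w_{k+1}-w_k\|^2\le10$;*

(c) *$y_k-y_{k-1}$ and $y_{k+1}-y_{k-1}$ are nonzero and have the same sign.*

*If $S=2$, then $y_k$ repeats the cycle $1,3,2,0$.*

*Proof.* Divide the indices into *rows* of $S$ consecutive indices. In alternate rows, $y_k$ runs through $1,3,\dots,2S-1$ and through $2S-2,\dots,2,0$. Each change of direction consists of a step of length two followed by a step of length one. This gives (c) and the last assertion.

A *layer* consists of $M^{m-1}$ consecutive rows, and $H_k$ is constant on it. The point $z_k$ is constant on each row. Within a layer it visits each point of the grid $\{0,3,\dots,3(M-1)\}^{m-1}$ once, along a path of neighboring grid points. (For $m=1$ the grid is a single point.) Successive layers traverse this path in opposite directions, so $z_k$ does not change when a layer ends.

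We choose $c_k$ as follows.

1. If $k$ does not end a row, take $c_k=w_{k+1}$. Then $\|w_k-c_k\|^2=4$ and $\sigma_k(k+1)=4$. Earlier points of the layer have squared distance at least $9$ from $c_k$.

2. If $k$ ends a row but not a layer, then $w_{k+1}=(y_k\pm1,z_k+3e)$ for a signed coordinate vector $e$. Take $c_k=(y_k,z_k+2e)$. Then $\|w_k-c_k\|^2=4$ and $\sigma_k(k+1)=2$. The squared distance from $c_k$ is at least $8$ for earlier points of the row, and at least $9$ for earlier rows of the layer.

3. If $k$ ends a layer, take $c_k=w_k$. Then $\sigma_k(k+1)=9-1=8$. Earlier points of the layer differ from $c_k$.

This proves (b), and it proves (a) within a layer. For $j$ in an earlier layer, $\sigma_k(j)\le-9+4<0$. ∎

With $t_k=H_k-\|w_k\|^2$, the quantity $\sigma_k(j)$ becomes affine in $(w_j,t_j)$:

$$\sigma_k(j)=2c_k^T(w_j-w_k)+t_j-t_k.\tag{4.2}$$

### 4.3. Lower bounds for the two adding rules

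**Theorem 4.1.** *Let $n\ge2$ and $q\ge2$. For every sufficiently small $\eta>0$, the class $\mathcal C_q$ contains*

(a) *a problem with a regular run of length at least $c\,\eta^{-1-qn/2}$;*

(b) *a problem on which the greedy algorithm, started from $E_0=\Omega_0$, necessarily produces a regular run of length at least $c\,\eta^{-(q-1)n/2}$.*

*In both cases the objective is $C^\infty$ and strictly convex.*

*Proof.* Let $0<a\le\varepsilon/2$, where $\varepsilon$ is small in terms of $n$ and $q$. Put $h=a^q$ and $\Lambda=\operatorname{diag}(a,\sqrt h,\dots,\sqrt h)$, of size $m=n-1$. For a walk from Lemma 4.3 and an integer $T\ge1$, let $N=TQ$ and

$$x_k=(\Lambda w_k,\ ht_k),\qquad u_k=(2h\Lambda^{-1}c_k,\ 1),\qquad0\le k\le N.$$

By (4.2), $u_k^T(x_j-x_k)=h\sigma_k(j)$, which gives (T1). Since $\sqrt h\le a$,

$$h\|w_k\|^2\le\|\Lambda w_k\|^2,\qquad\|u_k-e_n\|\le2\|\Lambda c_k\|.\tag{4.3}$$

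Both parameter choices below give $\|u_k-e_n\|\le1$. By Lemma 4.3(b), the first $m$ coordinates of $x_{k+1}-x_k$ have norm at most $\sqrt{10}\,a$. The last coordinate then has modulus at most $8h+\sqrt{10}\,a$. Hence $\|x_{k+1}-x_k\|\le15a$. Define

$$A_k(x)=-u_k^T(x-x_k)+15^{-q}\|x-x_k\|^q,\qquad g_\infty(x)=-e_n^Tx+15^{-q}\|x\|^q.$$

These functions are $q$-convex with constant $30^{-q}$. Moreover, $A_k$ satisfies (T2), and

$$A_k(x_{k-1})>0,\qquad A_k(x_{k+1})\le-2h+a^q<0.\tag{4.4}$$

It remains to enlarge the violation at $x_{k-1}$. For $b>0$ let $\chi_b(t)$ equal $0$ for $t\le-b$, $(t+b)^2/(4b)$ for $|t|\le b$, and $t$ for $t\ge b$. This function is convex and $C^1$, with $0\le\chi_b'\le1$.

*The track for* (a). Take

$$S=\lfloor\varepsilon/a\rfloor,\qquad M=\lfloor\varepsilon/\sqrt h\rfloor,\qquad T=\lfloor\varepsilon/h\rfloor.$$

Then $\|\Lambda w_k\|$, $\|\Lambda c_k\|$, and $hH_k$ are $O(\varepsilon)$. Using (4.3), we obtain

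$$\|x_k\|\le C\varepsilon,\qquad\|u_k-e_n\|\le C\varepsilon,\qquad N\ge c\,\varepsilon^na^{-1-qn/2}.\tag{4.5}$$

Let $\theta_k=\operatorname{sign}(y_{k-1}-y_k)$ and

$$g_k(x)=A_k(x)+\varepsilon\,\chi_{a/2}\big(\theta_k(e_1^Tx-ay_{k-1})+a/2\big).$$

By Lemma 4.3(c), the argument of $\chi_{a/2}$ is at most $-a/2$ at $x_k$ and $x_{k+1}$. At $x_{k-1}$ it equals $a/2$. With (4.4), this gives a track $\Gamma(\varepsilon,a)$ of level $\varepsilon a/2$.

Each $g_k$ is $q$-convex with constant $30^{-q}$. As $\varepsilon\to0$,

$$g_k\to g_\infty\quad\text{and}\quad\nabla g_k\to\nabla g_\infty\tag{4.6}$$

uniformly on bounded sets, and uniformly in $a$ and $k$. For small $\varepsilon$, therefore, $g_k(e_n)\le-1/2$ and $\|\nabla g_k\|\le q2^q$ on $X$. Fix such an $\varepsilon$ and take $a=2\eta/\varepsilon$.

*The track for* (b). Take instead

$$S=2,\qquad M=\lfloor\sqrt{\varepsilon a/h}\rfloor,\qquad T=\lfloor\varepsilon a/h\rfloor.$$

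Then $N\ge c(\varepsilon a/h)^{n/2}$. Since $h\le a^2\le\varepsilon a$, the quantities $\|\Lambda w_k\|^2$, $\|\Lambda c_k\|^2$, and $hH_k$ are $O(\varepsilon a)$. It follows that $\|u_k-e_n\|=O(\varepsilon)$ and that, for all $j,k\le N$,

$$\|x_j\|^2,\quad h\sigma_k(j),\quad A_k(x_j),\quad g_\infty(x_j)\quad\text{are all }O(\varepsilon a).\tag{4.7}$$

We use four affine functions of one variable.

| | $y=0$ | $y=1$ | $y=2$ | $y=3$ |
|---|---|---|---|---|
| $b_0(y)=2-4y$ | $2$ | $-2$ | $-6$ | $-10$ |
| $b_1(y)=3/2-y$ | $3/2$ | $1/2$ | $-1/2$ | $-3/2$ |
| $b_2(y)=y-3/2$ | $-3/2$ | $-1/2$ | $1/2$ | $3/2$ |
| $b_3(y)=4y-10$ | $-10$ | $-6$ | $-2$ | $2$ |

Every entry has modulus at least $1/2$. Each diagonal entry is positive and exceeds the rest of its column by at least $1/2$. Also, $b_i$ is negative at the two values that follow $i$ in the cycle $1,3,2,0$. Put

$$B_k(x)=a\,b_{y_{k-1}}(e_1^Tx/a)+g_\infty(x)+2x_{k-1}^Tx-\|x_{k-1}\|^2,$$

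$$g_k=A_k+\chi_{a/4}(B_k-A_k).$$

By (4.7), for small $\varepsilon$ both $A_k(x_j)$ and $B_k(x_j)-a\,b_{y_{k-1}}(y_j)$ have modulus less than $a/8$. Hence $g_k$ coincides near $x_j$ with $B_k$ if $b_{y_{k-1}}(y_j)>0$, and with $A_k$ otherwise. This gives (T2), and (T3) with level $a/4$.

We claim that $g_k(x_{k-1})>g_l(x_{k-1})$ for $l\ne k$. Write $i=y_{k-1}$. If $y_{l-1}\ne i$, then

$$g_l(x_{k-1})<a\,b_i(i)-\frac a2+\frac a8<a\,b_i(i)-\frac a8<g_k(x_{k-1}).$$

If $y_{l-1}=i$, the difference is $B_k(x_{k-1})-B_l(x_{k-1})=\|x_{k-1}-x_{l-1}\|^2$, which is positive by (T1).

The map $(A,B)\mapsto A+\chi_{a/4}(B-A)$ is convex, and its partial derivatives are nonnegative with sum one. Its gradient inequality shows that $g_k$ inherits the $q$-convexity of $A_k$ and $B_k$. For small $\varepsilon$, the gradients of $A_k$ and $B_k$ have norm at most $6\le q2^q$ on $X$, so the same holds for $g_k$. Furthermore,
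$$g_k(e_n)\le\max\{A_k(e_n),B_k(e_n)\}+a/16\le-1/2.$$
Fix such an $\varepsilon$ and take $a=4\eta$.

*The problems.* In either case put $g(x,0)=\|x\|^q-2^q$ and $g(\cdot,k/N)=g_k$, and interpolate linearly in $s$. Apply Lemma 4.2 to the pairs $(x_k-x_0,u_k)$, $k=N,\dots,1$, and translate the resulting function so that its minimizer is $x_0$. The problem belongs to $\mathcal C_q$, and Lemma 4.1 gives a regular run of length $N$. In case (b), the claim shows that $k/N$ is the unique maximizer of $g(x_{k-1},\cdot)$, so the greedy algorithm must follow this run. ∎

*Remark 4.1.* In these runs every subproblem has at most three constraints, a unique solution, and unique multipliers. Every dropped constraint is strictly inactive. The lower bounds therefore also hold if Step 3 retains all active constraints.

### 4.4. Problems that do not depend on the tolerance

Tracks of different sizes can share one objective.

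**Lemma 4.4.** *Let $r_j=4^{-j}$. For each $j\ge j_0$, suppose that a track of level at most $r_j/2$ satisfies $\|x_k\|\le r_j/10$ and $\|u_k-e_n\|\le3/10$. Translate its points and functions by $r_je_n$, and then replace its initial point by $0$. The results are tracks of the same levels, and one strictly convex $f\in C^\infty$ has the gradients required in Lemma 4.1 for all of them.*

*Proof.* After translation, the $j$th track satisfies $u_k^Tx_k\ge0.7r_j-0.13r_j>r_j/2$ for $k\ge1$. By convexity, $g_1(0)\ge u_1^Tx_1>r_j/2$. Thus (T1)–(T3) hold with initial point $0$.

Every point $x$ of a track with larger index has $\|x\|\le1.1r_j/4$, so $u_k^Tx<r_j/2$. List the tracks in order of increasing $j$, and within each track list the pairs $(x_k,u_k)$ in order of decreasing $k$. Lemma 4.2 applies to this list. ∎

**Theorem 4.2.** *For $n\ge2$ and $q\ge2$, there is a problem in $\mathcal C_q$, with a $C^\infty$ strictly convex objective, that has regular runs of length at least $\eta^{-1-qn/2+o(1)}$ as $\eta\to0$.*

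*Proof.* Let $a_j=2^{-j^2}$ and $\varepsilon_j=\kappa4^{-j}$. By (4.5), for small $\kappa>0$ and large $j_0$, Lemma 4.4 applies to the tracks $\Gamma(\varepsilon_j,a_j)$, $j\ge j_0$. It provides $f$.

List the translated constraints, track by track, as $g^{(1)},g^{(2)},\dots$. Put $g(x,0)=\|x\|^q-2^q$, $g(\cdot,1-2^{-i})=g^{(i)}$, and $g(\cdot,1)=g_\infty$, and interpolate linearly. The translations tend to zero, so (4.6) shows that $g$ and $\nabla_xg$ are jointly continuous. It also shows that the problem belongs to $\mathcal C_q$ if $j_0$ is large.

The $j$th track has level $\tau_j=\varepsilon_ja_j/2$. For $\tau_{j+1}<\eta\le\tau_j$ it is a regular run, by Lemma 4.1. In this range $a_j=\eta^{1+o(1)}$ and $\varepsilon_j=\eta^{o(1)}$, so (4.5) gives the result. ∎

The constraints used so far have no uniform bound on their curvature. Our last example shows that the exponent grows with $n$ even when every constraint has the identity as its Hessian.

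**Theorem 4.3.** *Let $n\ge4$ and*

$$g(x,s)=\tfrac12(\|x-s\|^2-1),\qquad\Omega=\{s\in\mathbb R^n\mid\|s-e_n\|\le1/2\},\qquad\Omega_0=\{e_n/2\}.$$

*There is a strictly convex $f\in C^\infty(\mathbb R^n)$ for which Algorithm 2.1 has regular runs of length at least $\eta^{-(n-1)+o(1)}$ as $\eta\to0$. Without dropping, every run on the same problem has length $O(\eta^{-(n+1)/2})$.*

*Proof.* Let $0<a\le\varepsilon/2$ with $\varepsilon$ small, and put $h=10a^2$. Take the walk with $m=n-3$ and $S=M=\lfloor\varepsilon/a\rfloor$, and let

$$N=Q\lfloor\varepsilon/h\rfloor\ge c\,\varepsilon^{n-2}a^{-(n-1)}.$$

Two further coordinates circulate around a triangle. With $v_k=(\cos(2\pi k/3),\sin(2\pi k/3))$, define

$$x_k=(av_k,\ aw_k,\ ht_k),\qquad\tilde u_k=(-v_{k-1}/4,\ 20ac_k,\ 1),\qquad u_k=\tilde u_k/\|\tilde u_k\|.$$

By (4.2),

$$\tilde u_k^T(x_j-x_k)=\begin{cases}h\sigma_k(j)-3a/8,&j\equiv k-1\pmod3,\\ h\sigma_k(j),&\text{otherwise.}\end{cases}\tag{4.8}$$

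This gives (T1). For $k\le N$, both $\|x_k\|$ and $\|ac_k\|$ are $O(\varepsilon)$. Thus $\|\tilde u_k-e_n\|\le0.3$ for small $\varepsilon$. Since $u_k$ is the projection of $\tilde u_k$ onto the unit ball, also $\|u_k-e_n\|\le0.3$.

By (4.2), $h|t_{k+1}-t_k|\le8h+C\varepsilon a\le a$, so $\|x_{k+1}-x_k\|^2\le(3+10+1)a^2$. The functions

$$g_k(x)=\tfrac12(\|x-x_k-u_k\|^2-1)=\tfrac12\|x-x_k\|^2-u_k^T(x-x_k)$$

satisfy (T2). From (4.8) and $\|\tilde u_k\|\le1.3$ we get

$$g_k(x_{k+1})\le7a^2-\frac{20a^2}{1.3}<0,\qquad g_k(x_{k-1})\ge\frac{3a/8}{1.3}>\frac a4.$$

We have a track of level $a/4$.

Apply Lemma 4.4 to these tracks with $a_j=2^{-j^2}$ and $\varepsilon_j=\kappa4^{-j}$, for small $\kappa$ and large $j_0\ge2$. After translation, each center $x_k+u_k$ is within $1.1r_j+0.3<1/2$ of $e_n$, so it belongs to $\Omega$. The constraint in $\Omega_0$ is negative at all points of the tracks, since these have norm below $1/2$.

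For $a_{j+1}/4<\eta\le a_j/4$, Lemma 4.1 shows that the $j$th track is a regular run. Its length is at least $\eta^{-(n-1)+o(1)}$. The last assertion is Proposition 3.1. ∎

## 5. Concluding remarks

For $q$-convex constraints, Theorems 3.1 and 4.1(a) give the exact order of the worst case in the termination theorem [12, Theorem 3.1(ii)]. By Theorem 4.2, the exponent cannot be lowered even if the constant is allowed to depend on the problem.

These are worst-case results. The hard objectives come with no control on their conditioning, and this is essential: for a nonconstant linear objective, (2.1) gives $O(\eta^{-q})$ iterations in every dimension. Except in Theorem 4.1(b), the long runs also use an unfavorable choice in Step 1. We make no claim about the particular grid search implemented in [12].

Two gaps remain for strongly convex constraints. For greedy runs, the exponent lies between $n/2$ and $(n+1)/2$. For unit balls with $n\ge4$ and unrestricted selection, it lies between $n-1$ and $n+1$.
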